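# Quantum Adversarial Robustness from Public Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum classifiers of $n$-qubit product data are exposed to adversarial attacks: by concentration of measure, rotating $O(\sqrt n)$ qubits reverses typical predictions. Randomized unitary encodings have been proposed as a defense, on the premise that the adversary does not know the encoder. We ask how much of the protection is due to this secrecy, and find that it is exactly a logarithmic factor. We construct a public, polynomial-size unitary encoder that is drawn independently of the classifier, uses no secret key and transmits no extra qubit. On random product inputs, it keeps the output of any classifier nearly unchanged under unitary attacks on $\Omega(n/\log n)$ qubits, even if the adversary is computationally unbounded and knows the encoder, the classifier and the input. A variant withstands arbitrary channels on $\Omega(n/\log^2 n)$ qubits. Conversely, for every public unitary encoder, a Pauli error on $O(n/\log n)$ qubits pushes any chosen data qubit down to essentially the classical fidelity $2/3$. A linear number of local rotations can be tolerated with $(1+o(1))\log_2 n$ secret bits, which is optimal, or with a public encoder tailored to the classifier. The square-root vulnerability is therefore a property of the product form of the data, and entanglement alone can remove it.

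## I. Introduction

As quantum learning models move from proposals to experiments, their reliability has become a subject of its own. Like classical neural networks, quantum classifiers can be misled by small, deliberately chosen changes to their inputs [1], an effect that has been observed on superconducting processors [2]. Part of this fragility is geometric. In high dimension most data lie near the decision boundary, however the classifier was trained [3–5]. For random product states of $n$ qubits, Gong, Yuan, Li and Deng [6] proved that changing $O(\sqrt n)$ qubits creates a constant adversarial risk for any classifier with two classes of constant measure.

The same authors proposed a defense. Alice applies a random encoder to her sample, the adversary Eve attacks the encoded state, and Bob decodes and classifies. Their guarantees assume that Eve does not know the encoder. In discussing error-correcting encoders they argue that this is necessary, since a known encoder merely becomes part of a larger classifier, which is vulnerable in turn. An encoder that adds qubits or discards data can escape this argument by using a good error-correcting code. For a unitary on the same $n$ qubits, however, the argument looks compelling, and its classical version is correct. A bijection of $\{0,1\}^n$ preserves the sizes of the classes, so Harper's inequality [7] again yields an attack on $O(\sqrt n)$ bits. This raises a basic question: *must a unitary encoder be secret to be useful?*

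In this paper, we show that it need not be, and we determine what secrecy is worth. The table gives the number of qubits on which Eve may apply a unitary before she can change the classifier's output by a constant.

| Encoder on $n$ qubits | Tolerated attack size | Source |
|---|---|---|
| None | $O(\sqrt n)$ | Ref. [6] and Sec. II |
| Public, independent of the classifier | $\Theta(n/\log n)$ | Theorems 1 and 2 |
| Public, tailored to the classifier | $\Theta(n)$ | Theorem 3 |
| Secret, independent of the classifier | $\Theta(n)$ | Proposition 1 |

The second row is our main result. The construction lets the data supply its own key. After a small part of the input is scrambled, that part is in a superposition of many key values. The key is stored so that a local adversary can neither read it nor change it, and it coherently selects the encoder for the remaining qubits. The matching converse comes from noncommutativity: observables that survive every sufficiently large local attack must nearly commute, whereas the Pauli operators of a data qubit do not.

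Earlier guarantees for quantum classifiers concern perturbations of small trace distance [8,9], or restrict the classifier and the data. The closest is that of Dowling *et al.* [9], who bound the effect of a fixed local attack on inputs drawn from a 2-design by an out-of-time-order correlator of the classifier. Here the classifier is arbitrary and the attack is chosen after the input. Keyless tamper detection with public designs [10] and function-correcting codes [11] both use redundancy. We know of no earlier lossless encoding that passes the $\sqrt n$ barrier with neither a key nor redundancy.

Several of our ingredients are borrowed. Secret permutations turn adversarial errors into random ones [12]. Shortening a key by sampling and sending it with the message goes back to Ahlswede [13], and appears in later classical and quantum codes [14,15], which pay for the key with redundancy. Our key function uses the random caps of geometric rounding and hashing [16], and our use of designs follows Low [17]. The converse uses hypercontractivity in the manner of Kahn, Kalai and Linial [18]. Qin and Yao [19] exploited, in another setting, the principle that smoothed operators of low influence behave classically.

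Section II sets out the model. Section III presents the public encoder. Section IV proves its optimality and gives two ways to reach linear robustness, and Sec. V closes with open problems. The longer proofs are given in full in the appendices.

## II. Basic Concepts and the Public-Encoding Framework

We write $\psi$ for both a pure state and its density matrix. The symbol $\mathrm{tr}$ denotes the trace normalized by $\mathrm{tr}\,I=1$, and $\|A\|_2^2=\mathrm{tr}\,A^\dagger A$. Operators are expanded in Pauli strings as $A=\sum_P\hat A(P)P$, and $|P|$ is the weight of $P$.

A *classifier* is a Hermitian operator $H$ on $n$ qubits with $\|H\|\le1$, into which the trained circuit has been absorbed. Its score on $\psi$ is $L(\psi)=\mathrm{Tr}(H\psi)$, and its label is the sign of the score. As in Ref. [6], inputs are drawn from the measure $\mu$ under which the qubits are independent and Haar random. Thus

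$$
\mathbb E_{\psi\sim\mu}\,\langle P\rangle_\psi\langle Q\rangle_\psi=3^{-|P|}\delta_{PQ}. \tag{1}
$$

An *encoder* is a unitary $E$ on the $n$ qubits. It is *efficient* if it has a circuit of size $\mathrm{poly}(n)$. The circuit may borrow work qubits, which are returned to $|0\rangle$ and never transmitted. A *$t$-qubit attack* is a channel $\Lambda$ acting on a set of at most $t$ qubits of Eve's choice. After decoding, Bob obtains the score

$$
L_E^\Lambda(\psi)=\mathrm{Tr}\big[H\,E^\dagger\Lambda(E\psi E^\dagger)E\big].
$$

Without an attack he recovers $\psi$ exactly.

**Definition 1.** The *adversarial deviation* is

$$
\Delta_t(E,H,\psi)=\sup_\Lambda\,|L_E^\Lambda(\psi)-L(\psi)|,
$$

where $\Lambda$ ranges over the unital $t$-qubit attacks. We write $\Delta_t^*$ when all $t$-qubit attacks are allowed. For a *secret codebook* $\{p_\kappa,E_\kappa\}$, we replace $L_E^\Lambda$ by $\sum_\kappa p_\kappa L^\Lambda_{E_\kappa}$.

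Unital attacks include every unitary on $t$ qubits, and in particular the products of single-qubit rotations studied in Ref. [6]. The supremum is taken last, so Eve may use full descriptions of $E$, $H$ and $\psi$. The adversarial risk $R_t$ is the measure of the inputs whose label she can reverse. For every $\gamma>0$, Markov's inequality gives

$$
R_t\le\mu\big(|L|\le\gamma\big)+\gamma^{-1}\,\mathbb E_\psi\Delta_t. \tag{2}
$$

As an example, let $H$ be the majority vote of $Z_1,\dots,Z_n$. By the central limit theorem its typical score is of order one, and without an encoder Eve changes it by a constant with $O(\sqrt n)$ rotations.

Random errors are far less harmful. Let $\mathcal D_v$ be the channel that applies a uniformly random Pauli string of weight $v$.

**Proposition 1.** *(a) For every classifier $H$ and every $w\le n$,*

$$
\mathbb E_\psi\max_{v\le w}\big|\mathrm{Tr}\,H(\mathcal D_v(\psi)-\psi)\big|\le 7w/n.
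$$

*(b) Let $F$ be a random Clifford unitary. Suppose that, up to phases, its law is invariant under left multiplication by Pauli strings and under right multiplication by qubit permutations and single-qubit Cliffords. Suppose also that $|F^\dagger PF|\le w$ whenever $|P|\le t$. Then, for every $t$-qubit attack $\Lambda$, the channel $\mathbb E_F\,F^\dagger\Lambda(F\cdot F^\dagger)F$ is a mixture of the $\mathcal D_v$ with $v\le w$.*

*Proof.* (a) The channel $\mathcal D_v$ multiplies each string of weight $j$ by a number $\lambda_{v,j}$. The error meets a given support of size $j$ with probability at most $jv/n$, so $|1-\lambda_{v,j}|\le2jv/n$. By Eq. (1), the weight-$j$ part of $L$ has root mean square at most $3^{-j/2}$. The left side is therefore at most $(2w/n)\sum_j j3^{-j/2}\le7w/n$.

(b) By left invariance we may replace $\Lambda$ by its Pauli twirl, which is a mixture of Pauli errors $P$ of weight at most $t$. By right invariance, $F^\dagger PF$ is uniform up to sign once its weight is given. ∎

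Consequently, a secret random permutation combined with secret single-qubit Cliffords achieves $\mathbb E_\psi\Delta_t^*\le7t/n$. This is the benchmark for public encoders.

## III. Defending Against Local Attacks with a Public Encoder

Fix a small constant $\eta>0$. The encoder has three stages.

1. A uniformly random qubit permutation $\Pi$ splits the data into a *carrier* of $m=\lfloor\eta^2n\rfloor$ qubits and a *payload* of $n-m$ qubits.
2. A random circuit $W$ scrambles the carrier.
3. A *key function* $g:\{\pm1\}^m\to\{0,1,\dots,n^7\}$ is evaluated coherently on the computational basis of the carrier. Its value selects a payload unitary from a table $F_0,F_1,\dots,F_{n^7}$.

Altogether,

$$
E=B\,(W\otimes I)\,\Pi,\qquad B=\sum_x|x\rangle\langle x|\otimes F_{g(x)}. \tag{3}
$$

The circuit $W$ and the function $g$ are specified in Lemmas S1 and S2. For the table, put $b=\lceil12\log_2n\rceil$ and divide the payload into blocks of between $b$ and $2b$ qubits. We set $F_0=I$ and draw the other entries as independent copies of

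$$
F=\pi'\Big(\bigotimes_aU_a\Big)\pi. \tag{4}
$$

Here $\pi,\pi'$ are uniform qubit permutations and $U_a$ is a uniform Clifford on block $a$, all independent. These are block encoders of the kind introduced in Ref. [6], placed between two permutations. Every random choice is made once and then published.

**Theorem 1.** *For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$.*

*(a) There is a distribution of efficient encoders such that, for every classifier $H$ and every $t\le cn/\ln n$,*

$$
\mathbb E_E\,\mathbb E_{\psi\sim\mu}\,\Delta_t(E,H,\psi)\le\epsilon.
$$

*(b) There is a distribution of efficient encoders for which the same bound holds for $\Delta_t^*$ and every $t\le cn/\ln^2n$.*

*Proof outline.* The complete proof is in Appendices A and B. Concentration lets us treat the published circuit $W$ as if it were secret and Haar random, for all local attacks at once. The carrier then looks maximally mixed. The function $g$ is built so that the attacked carrier bits are nearly independent of the key, and Eve's action on them rarely changes it. Hence the same nearly unpredictable entry $F_\kappa$ acts on the payload before and after the attack. For most keys the attacked payload qubits are also close to maximally mixed. A matrix concentration inequality then shows that the finite table acts like the full ensemble (4). What remains is the loss of the carrier and a uniformly located error on at most $2bt$ payload qubits. Both are harmless by Eq. (1) and Proposition 1. ∎

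With Eq. (2), Theorem 1 says that Eve can reverse few predictions apart from those whose margin was already small. This does not conflict with the vulnerability theorem of Ref. [6], which requires the attacked state to be a product state. A classical bijection cannot imitate the construction, because an adversary who knows the input also knows the key $g(x)$. Here a complete description of $E\psi$ does not single out any value of the key.

Two features of the guarantee deserve emphasis. The classifier is arbitrary, but it must not depend on the draw of the encoder, since a classifier that reads only the carrier is not protected. Also, Eve may choose her set of qubits in any way, including at random, but we do not treat coherent superpositions of different sets.

## IV. The Limit of Public Encoders and Two Ways Past It

The logarithm in Theorem 1(a) cannot be removed. The obstruction already appears for Pauli attacks that do not depend on the input, and it persists for small secret codebooks.

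**Theorem 2.** *For every $\epsilon>0$ there is $C>0$ with the following property. Take any secret codebook of $K<n$ encoders, where $K=1$ is the public case, and any data qubit $i$. There is a Pauli string $P$ with*

$$
|P|\le\frac{Cn}{\ln(n/K)}
$$

*such that, under the attack $P$, the decoded qubit $i$ has average fidelity at most $2/3+\epsilon$ with the input qubit $i$. For $\epsilon=1/30$, the three classifiers $\sigma_i^1,\sigma_i^2,\sigma_i^3$ have clean and attacked scores $L_a$ and $L_a^P$ satisfying*

$$
\frac13\sum_{a=1}^3\mathbb E_\psi\,|L_a^P(\psi)-L_a(\psi)|\ge\frac15. \tag{5}
$$

*Proof outline.* The complete proof is in Appendix C. Consider the three encoded observables $E\sigma_i^aE^\dagger$. Depolarizing noise of rate $O(1/\ln(n/K))$ suppresses their terms of weight above a small multiple of $\ln(n/K)$. Eve also fully depolarizes the few qubits that carry much of the remaining weight. Hypercontractivity shows that the surviving operators nearly commute, and a cubic trace inequality turns this into the fidelity bound. ∎

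The value $2/3$ is the best fidelity obtainable by measuring a qubit and preparing it again [20]. Equation (5) holds for every encoder, so it also holds on average over any distribution of encoders. Theorems 1(a) and 2 thus place the threshold at $\Theta(n/\log n)$.

The attack also reverses labels. By Eq. (5), for some $a$ we have $|L_a^P-L_a|\ge1/10$ with probability at least $1/20$. On this event some multiple $\gamma$ of $1/30$ lies between the two scores, at distance at least $1/30$ from each. One of the at most 61 classifiers $(\sigma_i^a-\gamma I)/2$ therefore suffers constant risk on inputs of constant margin.

Theorem 2 also determines how much secrecy is needed for linear robustness.

**Corollary 1.** *Fix $0<\epsilon<1/5$, and restrict Eve to products of single-qubit unitaries on $t=\lfloor\epsilon n/14\rfloor$ qubits. There is a random secret codebook of size $O(n\log n)$ whose average deviation is at most $\epsilon$ for every classifier. Any random secret codebook with this property has size $\Omega(n)$. The optimal key length is therefore $(1+o(1))\log_2n$.*

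*Proof.* The lower bound follows from Eq. (5). For the upper bound, sample $K$ encoders from the benchmark ensemble of Sec. II, whose average deviation is at most $\epsilon/2$. The allowed attacks have an $\epsilon/20$-net in operator norm with $e^{O(n\log n)}$ points. Fix $H$ and $\psi$, and let $K$ be a large multiple of $n\log n$. By Hoeffding's inequality, with probability $1-o(1)$ the sampled and exact average scores differ by at most $\epsilon/5$ on the whole net. Each score is 2-Lipschitz in the attacking unitary, so they differ by at most $2\epsilon/5$ everywhere. ∎

The proof of Theorem 2 needs noncommuting classifiers. If the encoder has to serve only one classifier, secrecy can be dropped altogether, and the guarantee holds for every product input.

**Theorem 3.** *There is a constant $C$ such that the following holds for all large $n$. For every classifier $H=V^\dagger Z_1V$ with $V$ unitary, there is an encoder $E=E_0V$, with $E_0$ efficient, that has the following property. For every unital attack $\Lambda$ on $t\le n/20$ qubits there is a number $0\le e_\Lambda\le C\sqrt{t/n}$ such that every product state $\psi$ satisfies*

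$$
\big|L_E^\Lambda(\psi)-(1-2e_\Lambda)L(\psi)\big|\le2^{-n/9}.
$$

*Proof.* Let $f(x)$ be the majority of the first $n$ or $n-1$ bits of $x\in\{\pm1\}^n$, whichever number is odd. For $s=\pm1$ and $u\in\{\pm1\}^{n-1}$, define

$$
B_0|s,u\rangle=|\,s\,f(1,u)\cdot(1,u)\rangle.
$$

Since $f$ is odd, this is a permutation of the basis, with inverse $s=f(x)$ and $u=x_1\cdot(x_2,\dots,x_n)$. Both directions are efficiently computable, so $B_0$ is efficient. Put $E_0=B_0(I\otimes W)$, where $W$ is the circuit of Lemma S1 on the last $n-1$ qubits. Then $EHE^\dagger=\sum_xf(x)|x\rangle\langle x|$.

Suppose first that $W$ is Haar random. The average encoded state has diagonal entries $2^{-n}(1+L(\psi)f(x))$, and its only other entries are at positions $(x,-x)$. These do not affect the score, because Eve leaves some qubit untouched. Write a uniform string as $x=(y,z)$, where $y$ is the attacked part. Draw $y'$ with probability $\langle y'|\Lambda(|y\rangle\langle y|)|y'\rangle$, and put $x'=(y',z)$. The average score is $\mathbb E[(1+L(\psi)f(x))f(x')]$. Unitality makes $x'$ uniform, so this equals $(1-2e_\Lambda)L(\psi)$ with $e_\Lambda=\Pr[f(x)\ne f(x')]$.

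Let $s_y,s_{y'},s_z$ be the sums of the voting bits in each part. A changed majority requires $|s_z|\le|s_y|+|s_{y'}|$. The right side has mean at most $2\sqrt t$ and is independent of $s_z$, whose point masses are $O(n^{-1/2})$. Hence $e_\Lambda=O(\sqrt{t/n})$.

Finally, apply Lemma S1 to each point of a $2^{-n}$-net of the product states, which has $2^{O(n^2)}$ points. Some circuit $W$ works for all of them. The total error is at most $2^{-(n-1)/8}+O(2^{-n})\le2^{-n/9}$. ∎

In particular, when $t$ is a small constant fraction of $n$, no product input with $|L(\psi)|>2^{1-n/9}$ has an adversarial example.

## V. Conclusions and Outlook

We have shown that a public unitary encoder, chosen without knowledge of the classifier, raises the size of tolerable unitary attacks from $\sqrt n$ to $\Theta(n/\log n)$, and that no such encoder does better. Secrecy contributes only the remaining logarithm. The rest comes from entanglement, which lets a state conceal a key from an adversary who knows the state completely but can touch only part of it.

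Several problems remain. For attacks by arbitrary channels, our bounds leave the threshold between $n/\log^2n$ and $n/\log n$. We do not know what happens when Eve selects qubits adaptively or superposes different supports. Finally, we have not tried to reduce the polynomial size of our circuits, which is far beyond present hardware, and it would be valuable to find shallow encoders with similar guarantees.

## Appendix A: The Scrambler and the Key Function

In Appendices A and B, $n$ is large in terms of $\eta$. The constants in $O(\eta)$ are absolute. All asymptotic estimates are uniform in the classifier, the input and the attack.

**Lemma S1.** *Let $m\le n$ with $m=\Omega(n)$. There is a random circuit $W$ of size $\mathrm{poly}(n)$ on $m$ qubits with the following property. Fix $n$-qubit unitaries $A,B$, a classifier $H$ and a pure state $\psi$, and put $E(W)=B(W\otimes I)A$. With probability at least $1-2^{-n^3}$, every attack $\Lambda$ on at most $m/16$ qubits satisfies*

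$$
\big|L^\Lambda_{E(W)}(\psi)-\mathbb E_{W'\sim\mathrm{Haar}}L^\Lambda_{E(W')}(\psi)\big|\le2^{-m/8}.
$$

*Proof.* Put $D=2^m$. We use two known facts.

- If $X$ is an $O(1)$-Lipschitz function on $U(D)$ in the unnormalized Hilbert–Schmidt norm, with Haar mean $\bar X$, then $\mathbb E_{\rm Haar}|X-\bar X|^{2r}\le(C_0r/D)^r$ for an absolute constant $C_0\ge1$ [21].
- Random circuits of size $\mathrm{poly}(m,r,\log(1/\delta))$ reproduce, within $\delta$, the Haar average of every monomial that has equal degree, at most $4r$, in the entries of $W$ and in their conjugates [22].

For Pauli strings $P,Q$, let $X_{PQ}=\langle\psi|E^\dagger QEHE^\dagger PE|\psi\rangle$. This is a 4-Lipschitz function of $W$. It is also a sum of $D^8$ monomials of degree $(2,2)$ with coefficients of modulus at most one. The coefficients of $|X_{PQ}-\bar X_{PQ}|^{2r}$ therefore have total modulus at most $(2D^8)^{2r}$.

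Take $r=n^3$ and $\delta=D^{-r}(2D^8)^{-2r}$. The $2r$th moment under the random circuit is then at most $2(C_0r/D)^r$, and so

$$
\Pr\big[|X_{PQ}-\bar X_{PQ}|>2^{-m/4}\big]\le2\,(C_0r\,2^{-m/2})^r.
$$

The sum of this bound over all $16^n$ pairs $P,Q$ is below $2^{-n^3}$.

An attack on $t$ qubits can be written as $\Lambda(\rho)=\sum\chi_{PQ}P\rho Q$, where $\chi$ is a positive semidefinite $4^t\times4^t$ matrix of trace one. Hence $\sum|\chi_{PQ}|\le4^t\le2^{m/8}$. Since $L^\Lambda_E=\sum\chi_{PQ}X_{PQ}$, the lemma follows. ∎

We next construct the key function. For a set $T$ of carrier positions, write $x=(y,z)$ with $y=x_T$, and define

$$
e_T(y,y')=\Pr_z\,[g(y,z)\ne g(y',z)],\qquad p_\kappa=\Pr_x\,[g(x)=\kappa].
$$

Strings are uniform and independent unless stated otherwise.

**Lemma S2.** *Let $m=\lfloor\eta^2n\rfloor$, and let $c>0$ be small enough in terms of $\eta$. For each of the two cases below there is a function $g:\{\pm1\}^m\to\{0,\dots,n^7\}$ with a polynomial-size circuit, such that $p_0\le\eta$, $p_\kappa\le n^{-5}$ for $\kappa\ge1$, and:*

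*(a) $\mathbb E_{y,y'}\,e_T(y,y')\le\eta$ whenever $|T|\le t=\lfloor cn/\ln n\rfloor$;*

*(b) $\max_{y,y'}e_T(y,y')\le\eta$ whenever $|T|\le t=\lfloor cn/\ln^2n\rfloor$.*

*Proof.* We first map strings to unit vectors. In case (a), take $\Phi(x)=x/\sqrt m$ and $k=1$. In case (b), take $k=\lceil14\ln n\rceil$, and let $\Phi(x)$ have $n^{30}$ coordinates of the form $n^{-15}x_{i_1}\cdots x_{i_k}$ with independent uniform indices. By Hoeffding's inequality and a union bound, we can fix the indices so that

$$
\big|\langle\Phi(x),\Phi(x')\rangle-(x\cdot x'/m)^k\big|\le n^{-14}\quad\text{for all }x,x'. \tag{A1}
$$

In both cases, strings that differ in at most $t$ positions are mapped to vectors at an angle $\alpha=O(\sqrt{kt/m})$.

Put $\theta=\sqrt{12\ln n}$. A standard Gaussian vector $h$ defines the cap $\{x:\langle h,\Phi(x)\rangle\ge\theta\}$. Draw $h_1,\dots,h_{n^7}$ independently. Let $g(x)$ be the index of the first cap containing $x$, or $0$ if there is none. A fixed $x$ lies in a given cap with probability $q=\Omega(n^{-6}/\theta)$, so $\Pr_h[g(x)=0]=o(1)$.

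Now take two strings at angle $\alpha$, and project $h$ onto the plane spanned by their images. The projection has length at least $\theta$ with probability $e^{-\theta^2/2}=n^{-6}$. Given its length, the directions for which the cap contains exactly one of the strings have total angle at most $2\alpha$. The two keys differ only if the first cap containing either string contains exactly one of them. Therefore

$$
\Pr_h[g(x)\ne g(x')]\le\frac{\alpha n^{-6}}{\pi q}=O(\alpha\theta)\le\frac\eta3 \tag{A2}
$$

when $c$ is small enough.

To make this uniform in $T$, we need the caps to be small. In case (a), call $h$ *good* if its cap has measure at most $n^{-5}$. In case (b), require the same bound for the relative measure in every subcube with at most $t$ fixed bits. We claim that $h$ is good with probability $1-e^{-\Omega(m)}$.

In case (a), Hoeffding's inequality bounds the measure of the cap by $\exp(-\theta^2m/(2|h|^2))$. This is at most $n^{-5}$ when $|h|^2\le6m/5$, which proves the claim.

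In case (b), fix a subcube and let $\Sigma$ be the average of $\Phi(x)\Phi(x)^{\mathsf T}$ over it. Two independent points of the subcube satisfy $|x\cdot x'|\le m/3$ except with probability $e^{-\Omega(m)}$. By Eq. (A1),

$$
\|\Sigma\|^2\le\mathrm{Tr}\,\Sigma^2=\mathbb E\,\langle\Phi(x),\Phi(x')\rangle^2\le5n^{-28}.
$$

Let $\varphi$ equal $0$ below $\theta-1$, equal $1$ above $\theta$, and be linear in between. The function $h\mapsto\mathbb E_x\,\varphi(\langle h,\Phi(x)\rangle)$ dominates the relative measure of the cap. Its mean is at most $n^{-6+o(1)}$, and its Lipschitz constant is at most $\|\Sigma\|^{1/2}\le2n^{-7}$. By Gaussian concentration, it exceeds $n^{-5}$ with probability $e^{-\Omega(n^4)}$. A union bound over at most $3^m$ subcubes proves the claim.

Now condition each $h_\kappa$ on being good. The vectors remain independent, all probabilities change by $o(1)$, and $p_\kappa\le n^{-5}$ holds for $\kappa\ge1$. Replacing one vector changes $g$ only on its old and new caps. Each quantity $\mathbb E_{y,y'}e_T$ in case (a), or $e_T(y,y')$ in case (b), therefore changes by at most $4n^{-5}$. By Eq. (A2) its mean is at most $\eta/2$. McDiarmid's inequality shows that it exceeds $\eta$ with probability at most $e^{-\eta^2n^3/32}$. There are at most $5^m$ such quantities, and $p_0\le\eta$ with probability $1-o(1)$. Hence some choice of the vectors has all the stated properties.

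Finally, membership in a cap is a linear threshold function of polynomially many parities. Every such function can be written with integer weights of polynomial bit length [23], so $g$ has a polynomial-size circuit. ∎

## Appendix B: Analytical Derivations for the Public Encoder

We now prove Theorem 1, with $t$ and $g$ taken from the corresponding case of Lemma S2. The encoder (3) is efficient, since $W$, $g$ and the table all have polynomial size.

Fix a product state $\phi$ of the payload and a set $S$ of at most $t$ payload qubits. Call $F$ *flat* if the reduced state of $F|\phi\rangle$ on $S$ is at most $2\cdot2^{-|S|}I$. A key $\kappa\ge1$ is flat if $F_\kappa$ is, and the key $0$ is declared not flat. Define a linear map from operators on $S$ to payload vectors by

$$
Y_F(A)=F^\dagger AF|\phi\rangle.
$$

If $F$ is flat, then $\|Y_F(A)\|^2\le2\|A\|_2^2$.

Call a family $\mathbf A=(A_j)$ of operators on $S$ *admissible* if $\sum_jA_j^\dagger A_j\le I$, and put $Y_F(\mathbf A)=\bigoplus_jY_F(A_j)$. For an admissible family, $\sum_j\|A_j\|_2^2\le1$, and $\|Y_F(\mathbf A)\|\le1$ for every $F$, flat or not. We abbreviate $Y_{F_\kappa}$ to $Y_\kappa$.

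**Lemma S3.** *Fix $\phi$ and a payload observable $G$ with $\|G\|\le1$. With probability $1-o(1)$ over the table, the following hold for every $S$ and every admissible $\mathbf A$.*

*(i) The keys that are not flat have total $p$-weight at most $2\eta$.*

*(ii) $\big\|\sum_\kappa p_\kappa Y_\kappa(\mathbf A)-\bigoplus_j\mathrm{tr}(A_j)|\phi\rangle\big\|=O(\eta)$.*

*(iii) With $G$ acting on each summand,*

$$
\sum_\kappa p_\kappa\langle Y_\kappa(\mathbf A)|G|Y_\kappa(\mathbf A)\rangle=\mathbb E_F\langle Y_F(\mathbf A)|G|Y_F(\mathbf A)\rangle+O(\eta).
$$

*Proof.* Fix $S$. We first show that $F$ is flat with probability at least $1-1/n$. Let $j_a$ be the number of qubits of block $a$ that $\pi'$ sends into $S$. Since $t=o(n)$,

$$
\Pr[j_a>b/8]\le2^{2b}\Big(\frac t{n-m}\Big)^{b/8}\le n^{-2}.
$$

Suppose $j_a\le b/8$, and let $\rho_a$ be the reduced state of these qubits. After a uniform Clifford on the block, each Pauli string $Q\ne I$ has $\mathbb E\langle Q\rangle^2\le2^{-b}$. Hence

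$$
\mathbb E\,\|2^{j_a}\rho_a-I\|\le4^{b/8}\,2^{-b/2}\le n^{-3},
$$

so $2^{j_a}\rho_a\le(1+1/n)I$ except with probability $n^{-2}$. The reduced state on $S$ is $\bigotimes_a\rho_a$, because $\phi$ is a product state. There are at most $n/2$ blocks and $(1+1/n)^{n/2}<2$, which proves the claim.

We use the matrix Hoeffding inequality [24]. If $X_\kappa$ are independent centered Hermitian $d\times d$ matrices with $\|X_\kappa\|\le a_\kappa$, then

$$
\Pr\Big[\big\|\sum X_\kappa\big\|\ge u\Big]\le2d\,\exp\Big(-\frac{u^2}{8\sum a_\kappa^2}\Big).
$$

It applies to rectangular matrices through their Hermitian dilations.

Let $\tilde Y_F=Y_F$ if $F$ is flat, and $\tilde Y_F=0$ otherwise. Give the domain the norm $\|\cdot\|_2$. The indicator of flatness, the matrix $\tilde Y_F$ and the matrix $\tilde Y_F^\dagger G\tilde Y_F$ all have norm at most $2$ and dimension $2^{O(n)}$. Moreover $\sum_{\kappa\ge1}p_\kappa^2\le n^{-5}$. For each of the three, the $p$-weighted sum over $\kappa\ge1$ is therefore within $\eta/2$ of its mean in operator norm, except with probability $e^{-\Omega(n^5)}$. A union bound covers all sets $S$.

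The indicator gives (i). The other two bounds apply to all admissible families at once, because $\sum_j\|A_j\|_2^2\le1$. Restoring the nonflat terms, both in the table and in the ensemble, changes each side by $O(\eta)$, because $\|Y_F(\mathbf A)\|\le1$. This proves (iii). It also proves (ii), since $\mathbb E_F\,F^\dagger AF=\mathrm{tr}(A)I$. ∎

*Proof of Theorem 1.* Fix $\Pi$ and $\psi$. After relabelling the qubits by $\Pi$, write $\psi=\psi_{\rm c}\otimes\phi$, where $\psi_{\rm c}$ is the state of the carrier. With $D=2^m$, define the payload observables

$$
G=\mathrm{Tr}_{\rm c}H/D,\qquad G'=\mathrm{Tr}_{\rm c}[H(\psi_{\rm c}\otimes I)]-G.
$$

Then $\|G\|\le1$, $\|G'\|\le2$, and $L(\psi)=\mathrm{Tr}(G\phi)+\mathrm{Tr}(G'\phi)$. With probability $1-o(1)$ over the table and $W$, the conclusions of Lemmas S1 and S3 both hold. We assume this and consider any allowed attack $\Lambda$, with Kraus operators $R_j$.

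*Step 1: the carrier.* By Lemma S1, we may average over a Haar-random $W$ at a cost of $o(1)$. Expand

$$
B^\dagger R_jB=\sum_PP\otimes N_{jP}
$$

in Pauli strings on the carrier. The Haar average removes the cross terms between different strings. For $P\ne I$, it sends $W^\dagger PW\psi_{\rm c}W^\dagger PW$ to $(DI-\psi_{\rm c})/(D^2-1)$. The average decoded state is therefore

$$
\psi_{\rm c}\otimes\omega_0+\frac{DI-\psi_{\rm c}}{D^2-1}\otimes(\omega_1-\omega_0),
$$

where $\omega_0=\sum_jN_{jI}\phi N_{jI}^\dagger$ and $\omega_1=\sum_{j,P}N_{jP}\phi N_{jP}^\dagger$. Equivalently, $\omega_1$ is the output state of the payload when the carrier enters $B$ maximally mixed. It follows that

$$
L_E^\Lambda(\psi)=\mathrm{Tr}(G\omega_1)+\mathrm{Tr}(G'\omega_0)+o(1). \tag{B1}
$$

Let $T$ and $S$ be the attacked parts of the carrier and the payload. Write $R_j=\sum_{y,y'}|y'\rangle\langle y|\otimes R_{jy'y}$, where $y,y'$ are strings on $T$ and $R_{jy'y}$ acts on $S$. For each $y$, the family $(R_{jy'y})_{j,y'}$ defines a channel on $S$. Let $p^y$ be the law of $g(y,z)$ for uniform $z$. Lemma S2 bounds its total variation distance from $p$:

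$$
\mathbb E_y\,d_{\rm TV}(p^y,p)\le\mathbb E_{y,y'}\,e_T(y,y')\le\eta. \tag{B2}
$$

*Step 2: the operator $\omega_0$.* Since $N_{jI}=\mathrm{Tr}_{\rm c}(B^\dagger R_jB)/D$, we have

$$
N_{jI}|\phi\rangle=\mathbb E_{y,z}\,Y_{g(y,z)}(R_{jyy}).
$$

The family $(R_{jyy})_j$ is admissible for each $y$. By Eq. (B2) and Lemma S3(ii), the vector $\bigoplus_jN_{jI}|\phi\rangle$ is within $O(\eta)$ of $\bigoplus_jc_j|\phi\rangle$, where $c_j=\mathbb E_y\,\mathrm{tr}R_{jyy}$. Hence

$$
\|\omega_0-w\phi\|_1=O(\eta),\qquad w=\sum_j|c_j|^2\in[0,1]. \tag{B3}
$$

*Step 3: the state $\omega_1$.* Writing $\kappa=g(y,z)$ and $\kappa'=g(y',z)$, we have

$$
\omega_1=\mathbb E_{y,z}\sum_{j,y'}F_{\kappa'}^\dagger R_{jy'y}F_\kappa\,\phi\,F_\kappa^\dagger R_{jy'y}^\dagger F_{\kappa'}.
$$

Define the stochastic matrix $r(y'|y)=\sum_j\|R_{jy'y}\|_2^2$. When $\kappa$ is flat, the terms with a given $y'$ have total trace at most $2r(y'|y)$. By Lemma S3(i), the terms with $\kappa'\ne\kappa$ therefore have total trace at most

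$$
2\eta+2\,\mathbb E_y\sum_{y'}r(y'|y)\,e_T(y,y').
$$

In case (b), the last average is at most $\eta$ by Lemma S2(b). In case (a), the attack is unital, so $r$ is doubly stochastic and $y'$ is also uniform. For an independent uniform $y''$ we have $e_T(y,y')\le e_T(y,y'')+e_T(y'',y')$, so the average is at most $2\eta$ by Lemma S2(a).

We may thus replace $\kappa'$ by $\kappa$ at a cost of $O(\eta)$ in trace norm. By Eq. (B2), we may then replace the law $p^y$ of $\kappa$ by $p$. For each $y$, Lemma S3(iii) replaces the table by the full ensemble (4). That ensemble satisfies the hypotheses of Proposition 1(b), and it spreads an error on $t$ qubits over at most $2bt$ qubits. Hence

$$
\mathrm{Tr}(G\omega_1)=\mathrm{Tr}\,[G\,\mathcal D(\phi)]+O(\eta) \tag{B4}
$$

for some mixture $\mathcal D$ of the channels $\mathcal D_v$ on the payload with $v\le2bt$.

*Step 4: the average over inputs.* Equations (B1), (B3) and (B4) give a bound that no longer depends on the attack:

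$$
|L^\Lambda_E(\psi)-L(\psi)|\le\max_{v\le2bt}\big|\mathrm{Tr}\,G(\mathcal D_v(\phi)-\phi)\big|+|\mathrm{Tr}(G'\phi)|+O(\eta).
$$

The observable $G$ does not depend on $\psi$. By Proposition 1(a), the first term has mean at most $14bt/(n-m)$, which is at most $\eta$ when $c$ is small enough.

The quantity $\mathrm{Tr}(G'\phi)$ is the sum of $\hat H(P)\langle P\rangle_\psi$ over the strings $P$ that meet the carrier. The carrier is a uniformly random set of $m$ qubits, so Eq. (1) gives

$$
\mathbb E_\Pi\,\mathbb E_\psi\,[\mathrm{Tr}(G'\phi)]^2\le\sum_P\hat H(P)^2\,3^{-|P|}\,\frac{|P|\,m}n\le\eta^2.
$$

The deviation never exceeds $2$, so the exceptional event contributes $o(1)$. The average deviation is thus $O(\eta)$. Taking $\eta$ to be a small multiple of $\epsilon$ proves both parts of Theorem 1. ∎

## Appendix C: Analytical Derivations for the Fidelity Bound

Here we prove Theorem 2. For one encoder $E$ of the codebook, put $A_a=E\sigma_i^aE^\dagger$. Under the attack $P$, the Bloch vector of qubit $i$ changes from $(L_a)$ to $(L_a^P)$. By Eq. (1), $\mathbb E_\psi[L_aL_a^P]=\frac13\mathrm{tr}(A_aPA_aP)$. The average fidelity is therefore

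$$
\mathcal F(P)=\frac12+\frac16\sum_a\mathrm{tr}(A_aPA_aP). \tag{C1}
$$

For a codebook, this expression is averaged over the encoders.

Put $N=n/K$. We may assume that $\epsilon<1/2$ and that $N$ is large in terms of $\epsilon$. For bounded $N$, a large enough $C$ allows all Pauli strings, and a uniformly random one gives fidelity $1/2$. Set

$$
k=\Big\lfloor\frac{\ln N}{20}\Big\rfloor,\qquad\delta=N^{-1/2},\qquad\tau=\frac{\ln(12/\epsilon)}k.
$$

*The attack.* Identify Pauli strings modulo phases with the characters $\chi_Q$ of $\{\pm1\}^{2n}$, using two bits per qubit. For each qubit $l$, define

$$
f_{a,l}=\sum_{|Q|\le2k,\ Q_l\ne I}|\hat A_a(Q)|\,\chi_Q.
$$

This function has degree at most $4k$, and $\sum_l\|f_{a,l}\|_2^2\le2k$. Let $J$ be the set of qubits $l$ for which $\|f_{3,l}\|_2^2>\delta$ for some encoder in the codebook. Then

$$
|J|\le2kK/\delta=2kn/\sqrt N\le n/\ln N.
$$

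Let $\mathcal S$ be the channel that fully depolarizes each qubit of $J$, and fully depolarizes every other qubit independently with probability $\tau$. It annihilates the strings that meet $J$ and multiplies any other string $Q$ by $(1-\tau)^{|Q|}$. The channel $\mathcal S^2$ applies a random Pauli string $P$ of mean weight at most $|J|+2\tau n$. With $A_a'=\mathcal S(A_a)$, Eq. (C1) gives

$$
\mathbb E_P\,\mathcal F(P)=\frac12+\frac16\sum_a\|A_a'\|_2^2. \tag{C2}
$$

*A trace inequality.* The operator $\sum_a\sigma^a\otimes A_a$ is unitarily equivalent to $2\,\mathrm{SWAP}-I$, so it is at most $I$. Since $\mathcal S$ is unital and completely positive, $M=\sum_a\sigma^a\otimes A_a'$ is also at most $I$. Therefore

$$
0\le\mathrm{tr}\,(I-M)(I+M)^2=1+\mathrm{tr}M-\mathrm{tr}M^2-\mathrm{tr}M^3.
$$

The Pauli algebra gives $\mathrm{tr}M=0$, $\mathrm{tr}M^2=\sum_a\|A'_a\|_2^2$ and $\mathrm{tr}M^3=3\mathrm i\,\mathrm{tr}([A_1',A_2']A_3')$. Hence

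$$
\sum_a\|A_a'\|_2^2\le1+3\,\big|\mathrm{tr}([A_1',A_2']A_3')\big|. \tag{C3}
$$

*The commutator.* The part of $A_a'$ of weight above $k$ has 2-norm at most $e^{-\tau k}$. We also have $\|A_a'\|\le1$ and $|\mathrm{tr}(XYZ)|\le\|X\|_2\|Y\|_2\|Z\|$. Truncating $A_1'$ and $A_2'$ to weight at most $k$ thus changes the trace in Eq. (C3) by at most $4e^{-\tau k}=\epsilon/3$.

After truncation, only anticommuting pairs $Q,R$ of weight at most $k$ that avoid $J$ contribute. Each pair contributes at most $2|\hat A_1(Q)\hat A_2(R)\hat A_3(QR)|$ in modulus. For such a pair $|QR|\le2k$, and there is a qubit $l\notin J$ on which $Q$, $R$ and $QR$ all act nontrivially. The truncated trace therefore has modulus at most

$$
2\sum_{l\notin J}\mathbb E[f_{1,l}f_{2,l}f_{3,l}]\le2\sum_{l\notin J}\|f_{1,l}\|_4\,\|f_{2,l}\|_4\,\|f_{3,l}\|_2.
$$

Bonami's inequality [25] states that $\|f\|_4\le3^{d/2}\|f\|_2$ for a function of degree $d$ on the Boolean cube. With the Cauchy–Schwarz inequality, it bounds the last expression by

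$$
2\cdot81^k\sqrt\delta\,\sum_l\|f_{1,l}\|_2\|f_{2,l}\|_2\le4k\,81^k\sqrt\delta\le4kN^{-0.03}\le\frac\epsilon3.
$$

*Conclusion.* Equations (C2) and (C3) now give $\mathbb E_P\mathcal F(P)\le2/3+\epsilon/3$ for every encoder in the codebook, with the same random $P$. By Markov's inequality, with probability at least $1-\epsilon/2$ we have

$$
|P|\le\frac{2(|J|+2\tau n)}\epsilon\le\frac{Cn}{\ln N}.
$$

Fidelities are nonnegative, so some string of this weight has codebook-averaged fidelity at most $(2/3+\epsilon/3)/(1-\epsilon/2)\le2/3+\epsilon$.

Finally, $|L_a|\le1$ and $\sum_aL_a^2=1$. For this string $P$,

$$
\sum_a\mathbb E_\psi|L_a-L_a^P|\ge\sum_a\mathbb E_\psi\big[L_a(L_a-L_a^P)\big]=2-2\mathcal F(P)\ge\frac23-2\epsilon.
$$

For $\epsilon=1/30$ the right side equals $3/5$, which is Eq. (5). ∎
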